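# Optimal grids for total degree polynomial optimization on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many fixed nodes a grid search needs to approximate the minimum of every polynomial of total degree $n$ on the $d$-simplex within $\varepsilon$ times its range. The upper and lower bounds hold for all $d\ge1$, $n\ge2$ and $0<\varepsilon\le1/2$, and agree up to an absolute constant factor in $\varepsilon$. In this sense a Chebyshev grid with $O(n\sqrt{\min(n,d)/\varepsilon})$ nodes per coordinate, cut to the simplex, is optimal among all finite sets.

**2020 AMS subject classification:** 41A17, 41A63, 65K05, 90C26.

**Keywords:** polynomial optimization, polynomial meshes, Dubiner distance, simplex, Chebyshev grids, Markov inequalities.

## 1 Introduction

This paper concerns the least possible size of a *polynomial mesh* for optimization, when dimension, degree and accuracy all vary.

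We work on the simplex
$$\Delta=\Delta_d=\{x=(x_0,\dots,x_d):\ x_i\ge0,\ \textstyle\sum_i x_i=1\}.$$
We write $\mathbb P_n$ for the real polynomials of total degree at most $n$ restricted to $\Delta$. The sup-norm and the extreme values of $p$ on $\Delta$ are $\|p\|$, $p_{min}$ and $p_{max}$, and $|\cdot|$ is the Euclidean norm. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

**Definition 1** *The optimization error of a nonempty finite set $X\subset\Delta$ in degree $n$ is*
$$E_n(X)=\sup_{p\in\mathbb P_n\ \mathrm{nonconstant}}\frac{\min_Xp-p_{min}}{p_{max}-p_{min}}.$$
*We denote by $M(d,n,\varepsilon)$ the least cardinality of a set with $E_n(X)\le\varepsilon$.*

This is a reformulation of the norming property that defines polynomial meshes [7]. If $\|p\|\le(1+\varepsilon)\max_X|p|$ on $\mathbb P_n$, then $E_n(X)\le\varepsilon$, as one sees by considering $p_{max}-p$. Conversely, for $\varepsilon\le1$ this norming inequality follows from $E_n(X)\le\varepsilon/4$.

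Meshes with $O(n^d)$ points exist on every convex body, with constants depending on $d$ [8]. On product domains, very small meshes are available if one accepts a norming constant exponential in the degree [3]. Our starting point is the note of Piazzon and Vianello [13], which uses the Dubiner distance [11]
$$\mathrm{dist}_D(x,y)=\sup_{\deg p\ge1,\ \|p\|\le1}\frac{|\arccos p(x)-\arccos p(y)|}{\deg p}.$$
They show that a set with covering radius at most $\theta/n$ in this distance, $\theta<\pi/2$, is norming with constant $1/\cos\theta$. On the hypercube they deduce that $O(n/\sqrt\varepsilon)$ Chebyshev nodes per coordinate suffice in every dimension, and they compare this with rational grids.

On the simplex, rational grids of size polynomial in $d$ suffice for fixed $n$ and $\varepsilon$ [9], whereas Dubiner coverings have exponential size. For fixed $d$ and large $n$, it is the Dubiner coverings that have the right order. We determine the optimum over the whole range.

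Let
$$\mathcal C_\nu=\{\sin^2(j\pi/(2\nu)):\ 0\le j\le\nu\}$$
be the Chebyshev–Lobatto points of $[0,1]$, and put
$$X_\nu=\{x\in\Delta:\ x_i\in\mathcal C_\nu\text{ for all but at most one index }i\}.$$
Thus we drop one coordinate, in each of the $d+1$ possible ways, and keep the points of the product grid that fall in the simplex. Cardinalities will be measured by the continuous increasing function
$$\Phi_d(r)=\begin{cases}(1+d/r)^r,&0<r\le d,\\ (4r/d)^{d/2},&r\ge d.\end{cases}$$

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $n\ge2$ and $0<\varepsilon\le1/2$,*
$$\Phi_d(c\kappa/\varepsilon)\le M(d,n,\varepsilon)\le\Phi_d(C\kappa/\varepsilon),\qquad\kappa=n^2\min(n,d).\tag{1}$$
*The upper bound is achieved by $X_\nu$ with $\nu=\lceil\sqrt{700\kappa/\varepsilon}\,\rceil$.*

Table 1 displays the three regimes contained in (1).

*Table 1: The least number of nodes $M=M(d,n,\varepsilon)$.*

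| range | order of $M$ |
|---|---|
| $d\le n$ | $M^{1/d}\asymp n/\sqrt\varepsilon$ |
| $n\le d\le n^3/\varepsilon$ | $M^{1/d}\asymp\sqrt{n^3/(d\varepsilon)}$ |
| $d\ge n^3/\varepsilon$ | $\log M\asymp(n^3/\varepsilon)\log(1+d\varepsilon/n^3)$ |

The upper bound is proved in Section 2. The lower bound is proved in Section 3, from a converse of the covering criterion that holds uniformly in the dimension. There we also compare (1) with earlier estimates. In particular, the exponent 3 already occurs in Zhandry's work on quantum queries [15], from which the upper bound in the last row can be deduced.

We use two classical inequalities; see [6]. If $f$ has degree at most $n$ and $|f|\le1$ on $[0,1]$, the Markov brothers' inequality gives
$$\frac{|f^{(k)}(0)|}{k!}\le\frac{(2n)^{2k}}{(2k)!},\qquad k\ge0.\tag{2}$$
Bernstein's inequality states that $\max|T'|\le n\max|T|$ for trigonometric polynomials $T$ of degree at most $n$.

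## 2 Optimization on Chebyshev grids of the simplex

Let $D_{ij}=\partial_i-\partial_j$ be the derivatives along the edges of $\Delta$, and let
$$\mathcal L=\sum_{i<j}x_ix_jD_{ij}^2.$$
We first bound $\mathcal L$ independently of the dimension. The idea of treating an average of a polynomial as a function of the inverse sample size comes from [15]. We use Dirichlet averages, for which this parameter is continuous.

**Lemma 1** *For $k\ge1$ and $q\in\mathbb P_k$ we have $\|\mathcal Lq\|\le\lambda_k\|q\|$, where $\lambda_k=2k(k-1)^2$.*

**Proof.** We may assume $k\ge2$ and $\|q\|=1$, and write $q$ as a form of degree $k$. By continuity it suffices to consider $x\in\Delta$ with positive coordinates. For a monomial of degree $k$,
$$\mathcal Lx^\alpha=x^\alpha\Big(\sum_i\frac{\alpha_i(\alpha_i-1)}{x_i}-k(k-1)\Big).$$
For $t>0$, let $Y\in\Delta$ have the Dirichlet distribution with parameters $x_i/t$. Its moments of degree $k$ are
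$$\mathbb E\,Y^\alpha=\frac1{w(t)}\prod_i\prod_{l=0}^{\alpha_i-1}(x_i+lt),\qquad w(t)=\prod_{l=1}^{k-1}(1+lt).$$
Put $g(t)=\mathbb E\,q(Y)$. Then $|g|\le1$ for $t>0$, the function $gw$ is a polynomial of degree at most $k-1$, and $g'(0)=\mathcal Lq(x)/2$.

By the arithmetic-geometric mean inequality, $w(t)\le W(t):=(1+kt/2)^{k-1}$ for $t\ge0$. Moreover, $w$ and $W$ have the same value and derivative at $0$. In the variable $s=kt/(2+kt)$, the function $gw/W$ is a polynomial $H(s)$ of degree at most $k-1$, bounded by $1$ on $[0,1]$. By (2),
$$|\mathcal Lq(x)|=2|g'(0)|=k|H'(0)|\le2k(k-1)^2.\qquad\square$$

The next lemma improves this bound when only a small mass is allowed to move.

**Lemma 2** *Let $y\in\Delta$, let $0\le z_i\le y_i$ for all $i$, and let $\mu=\sum_iz_i>0$. Then for every $p\in\mathbb P_n$,*
$$\Big|\sum_{i<j}z_iz_jD_{ij}^2p(y)\Big|\le136\,n^3\mu^{3/2}\|p\|.\tag{3}$$

**Proof.** Let $\|p\|=1$. Write $y=z+(1-\mu)v$ with $v\in\Delta$, and set $q(u)=p(v+\mu(u-v))$ for $u\in\Delta$. Then $\|q\|\le1$, and the sum in (3) is $\mathcal Lq(z/\mu)$.

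Expand $q=\sum_kq_k$, where $q_k\in\mathbb P_k$ is homogeneous of degree $k$ in $u-v$. Applying (2) to $t\mapsto p(v+t(u-v))$ gives
$$\|q_k\|\le\frac{A^{2k}}{(2k)!},\qquad A=2n\sqrt\mu.$$
For an integer $K\ge1$, apply Lemma 1 to $q-\sum_{k>K}q_k\in\mathbb P_K$ and to each $q_k$ with $k>K$. Since $\lambda_k$ is increasing and $\lambda_k\le\frac14(2k)(2k-1)(2k-2)$, we obtain
$$\|\mathcal Lq\|\le\lambda_K+2\sum_{k>K}\lambda_k\|q_k\|\le\lambda_K+\frac{A^3}2\sum_{k>K}\frac{A^{2k-3}}{(2k-3)!}.$$

If $A\le3$, take $K=1$. The right side is then at most $\frac12A^3\sinh3<6A^3$.

If $A>3$, take $K=\lfloor2A\rfloor$. Then $\lambda_K\le16A^3$, and $2k-3>3A$ for $k>K$. The last sum is therefore at most
$$\sum_{j\ge3A}\frac{A^j}{j!}\le3^{-3A}e^{3A}\le1.$$
In both cases $\|\mathcal Lq\|\le17A^3=136\,n^3\mu^{3/2}$. $\square$

We can now estimate the error of the grid. As in pipage rounding [1], we move mass between pairs of coordinates that are not yet nodes. The cost of these moves is controlled by a penalty function.

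**Proposition 1** *For all $d,n,\nu\ge1$,*
$$E_n(X_\nu)\le\frac{\min(700\,n^3,\ 7\,n^2d)}{\nu^2}.\tag{4}$$

**Proof.** Normalize $p\in\mathbb P_n$ so that $p_{min}=-1$ and $p_{max}=1$. Put $h=\pi/(2\nu)$. Consecutive nodes $a<b$ of $\mathcal C_\nu$ satisfy $\sqrt b-\sqrt a\le h$.

*The cubic bound.* On each such interval $[a,b]$ define $\psi(t)=(t-a)(b-t)$. The identity
$$(\sqrt b-\sqrt a)^2t-\psi(t)=(t-\sqrt{ab})^2$$
shows that $0\le\psi(t)\le h^2t$ on $[0,1]$. Set $w_k(y)=\sum_{i\ne k}\psi(y_i)$, so that $w_k\le h^2$ on $\Delta$.

Fix $\lambda>544\,n^3h$, and let $(y,k)$ minimize
$$p(y)+\lambda\sqrt{w_k(y)}\qquad\text{over }\Delta\times\{0,\dots,d\}.$$
Comparison with a minimizer of $p$ gives $p(y)\le-1+\lambda h$. We claim that $w:=w_k(y)=0$, so that $y\in X_\nu$.

Suppose $w>0$. By minimality $w_l(y)\ge w$ for every $l$, so $S=\{i:y_i\notin\mathcal C_\nu\}$ has at least two elements. For distinct $i,j\in S$, the point $y+t(e_i-e_j)$ stays in $\Delta$ for small $|t|$. Along this line $w_k$ is locally a quadratic with second derivative at most $-2$. Hence $(\sqrt{w_k})''\le-1/\sqrt w$ at $t=0$, and the second order condition for a minimum gives
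$$D_{ij}^2p(y)\ge\lambda/\sqrt w,\qquad i,j\in S,\ i\ne j.\tag{5}$$

Choose $l\in S$ with $y_l$ largest, and let $\sigma=\sum_{i\in S\setminus\{l\}}y_i>0$. Define $z_i=y_i$ on $S\setminus\{l\}$, $z_l=\min(y_l,\sigma)$, and $z_i=0$ outside $S$. With $\mu=\sum_i z_i$ we have $z_i\le z_l\le\mu/2$ for all $i$. Therefore
$$\sum_{i<j}z_iz_j=\frac12\Big(\mu^2-\sum_iz_i^2\Big)\ge\frac{\mu^2}4,\qquad w\le w_l(y)\le h^2\mu.$$
Now (5) and (3) give $\lambda\mu^{3/2}/(4h)\le136\,n^3\mu^{3/2}$, contrary to the choice of $\lambda$. This proves the claim. Letting $\lambda\downarrow544\,n^3h$, we get $E_n(X_\nu)\le272\,n^3h^2\le700\,n^3/\nu^2$.

*The quadratic bound.* Let $x$ minimize $p$, and assume that $x_0$ is its largest coordinate. For $i\ge1$ choose consecutive nodes with $a_i\le x_i\le b_i$. Then $b_i-a_i\le\eta:=2h\sqrt{x_0}+h^2$.

Start from $y_i=a_i$, and replace the $a_i$ by the $b_i$ one at a time, stopping before $\sum_{i\ge1}y_i$ exceeds $1-x_0$. With $y_0=1-\sum_{i\ge1}y_i$ we get $y\in X_\nu$ and
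$$x_0\le y_0\le x_0+\eta=(\sqrt{x_0}+h)^2.$$
Thus $|\sqrt{y_i}-\sqrt{x_i}|\le h$ for all $i$. The angle $\theta\le\pi/2$ between the unit vectors $(\sqrt{x_i})$ and $(\sqrt{y_i})$ then satisfies $\theta^2\le\frac{\pi^2}8(d+1)h^2$.

On a great circle through these vectors, $p(v_0^2,\dots,v_d^2)$ is a trigonometric polynomial of degree at most $2n$. It is bounded by $1$ and has a minimum at $(\sqrt{x_i})$. Bernstein's inequality, applied twice, yields $p(y)+1\le2n^2\theta^2$. Hence
$$E_n(X_\nu)\le\frac{\pi^2}8n^2(d+1)h^2\le\frac{7n^2d}{\nu^2}.\qquad\square$$

It remains to count the nodes.

**Lemma 3** *For $r>0$ and $b\ge0$,*
$$\Phi_d(e^{4b}r)\ge\Phi_d(r)\,\Phi_d(\min(r,d))^b.\tag{6}$$
*Moreover, $\mathrm{card}(X_\nu)\le\Phi_d(e^{12}\nu^2)$.*

**Proof.** For $r<d$, with $u=d/r>1$, the derivative of $\log\Phi_d$ with respect to $\log r$ is
$$r\Big(\log(1+u)-\frac u{1+u}\Big)\ge\frac r4\log(1+u).$$
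For $r>d$ it is $d/2$. In both cases it is at least $\frac14\log\Phi_d(\min(r,d))$, and (6) follows by integration.

Put $r=\nu^2$. Since $\sin(j\pi/(2\nu))\ge j/\nu$, we have $\mathrm{card}(X_\nu)\le(d+1)L$, where $L$ counts the vectors $j\in\mathbb Z_{\ge0}^d$ with $|j|^2\le r$. If $r\le d$, then $L\le\binom{d+r}r\le e^r\Phi_d(r)$. If $r\ge d$, then
$$L\le e^d\Big(\sum_{j\ge0}e^{-dj^2/r}\Big)^d\le e^d\Big(1+\sqrt{\frac{\pi r}{4d}}\Big)^d\le e^d\,\Phi_d(r).$$
Finally, $\Phi_d(\min(r,d))$ is at least $d+1$ and at least $2^{\min(r,d)}$. So $\mathrm{card}(X_\nu)\le\Phi_d(r)\Phi_d(\min(r,d))^3$, and we apply (6). $\square$

Proposition 1 and Lemma 3 prove the upper bound in Theorem 1.

**Remark 1** A convex polytope with $V$ vertices, in any dimension, is an affine image of $\Delta_{V-1}$. The image of $X_\nu$ satisfies (4) on that polytope, with $d=V-1$. So Theorem 1 also describes the worst case over all polytopes with $V$ vertices.

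## 3 Optimality of the grids

For the lower bound we construct polynomials with a very narrow minimum at a prescribed point. We begin with the barycenter of a simplex whose dimension is at most a small multiple of the degree. The construction combines a fast decreasing polynomial, in the spirit of [12], with the standard passage from the sphere to the simplex by sign changes; see [14].

**Lemma 4** *Let $m\ge2$, let $N\ge704m$ be even, and let $u$ be the barycenter of $\Delta_{m-1}$. There is a polynomial $F$ of degree at most $3N$ such that $F(u)=0$ and*
$$\frac1{1440}\min\big(1,\ N^2m|y-u|^2\big)\le F(y)\le1,\qquad y\in\Delta_{m-1}.$$

**Proof.** The normalized Fejér kernel
$$S_k(\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2$$
is a polynomial of degree $k-1$ in $\cos\theta$. It satisfies $S_k(0)=1$ and $0\le S_k\le\min(1,\pi^2/(k\theta)^2)$ on $[0,\pi]$. Using this bound for $N\theta\ge2\pi$, and $S_N=\cos^2(N\theta/4)\,S_{N/2}$ for $N\theta\le2\pi$, we get
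$$1-S_N(\theta)\ge\frac1{40}\min(1,N^2\theta^2),\qquad0\le\theta\le\pi.\tag{7}$$

Consider the finite product
$$\varphi=S_N\prod_{j\ge1}\big(S_{2^{j+3}}\big)^{11j\lfloor4^{1-j}m\rfloor}.$$
Its degree is at most $N+352m\sum_jj2^{-j}=N+704m\le2N$.

Given $1\le k\le m$, choose $j\ge1$ with $4^{-j}<k/m\le4^{1-j}$. For $\sqrt{k/m}\le\theta\le\pi$ we have $S_{2^{j+3}}(\theta)\le(\pi/8)^2<1/e$, so $\varphi(\theta)\le e^{-11jk}$. Also $\binom mk\le(e4^j)^k\le e^{3jk}$. Hence
$$\binom mk\varphi(\theta)\le e^{-8k},\qquad\sqrt{k/m}\le\theta\le\pi.\tag{8}$$

For a unit vector $v\in\mathbb R^m$ and $\sigma\in\{\pm1\}^m$, put $\theta_\sigma(v)=\arccos(\sigma\cdot v/\sqrt m)$, and define
$$G(v)=\sum_\sigma\varphi(\theta_\sigma(v))^3.$$
This is a polynomial of degree at most $6N$, even in each variable. It is therefore a polynomial of degree at most $3N$ in $y=(v_1^2,\dots,v_m^2)\in\Delta_{m-1}$.

From now on let $v$ have nonnegative coordinates. Write $G=\varphi(\theta)^3+H$, where $\theta$ is the angle between $v$ and $v^*=(1,\dots,1)/\sqrt m$. If $\sigma$ has $k$ negative entries, then $\cos\theta_\sigma\le\sqrt{1-k/m}$, so $\theta_\sigma\ge\sqrt{k/m}$. By (8),
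$$0\le H(v)\le\sum_{\sigma\ne(1,\dots,1)}\varphi(\theta_\sigma(v))\le\frac1{e^8-1}<\frac1{1440}.\tag{9}$$

The shortest arc from $v^*$ to $v$ stays in the nonnegative orthant. On its great circle each $\varphi(\theta_\sigma)$ is a trigonometric polynomial $T$ of degree at most $2N$ with values in $[0,1]$. Bernstein's inequality gives
$$|(T^3)''|=|6T\,T'^2+3T^2T''|\le36N^2T.$$
By (9), $|H''|\le N^2/40$ along the arc. Since $H$ is invariant under permutations of the variables, its tangential derivatives vanish at $v^*$. Therefore
$$|H(v)-H(v^*)|\le\frac1{80}\min(1,N^2\theta^2).$$
As $\varphi^3\le S_N$, it follows from (7) and (9) that $F=(G(v^*)-G)/2$ satisfies
$$\frac1{160}\min(1,N^2\theta^2)\le F\le1.$$

If $N\theta\ge1$, we are done. Otherwise $|v-v^*|\le\theta\le1/\sqrt m$, so every $v_i\le2/\sqrt m$. Then $|y-u|\le3\theta/\sqrt m$, which gives the stated bound. $\square$

We now remove the restrictions on the dimension and on the point. Define
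$$\delta_n(x,a)^2=\sum_{i=0}^d\frac{(x_i-a_i)^2}{a_i+1/n}.$$
Without the terms $1/n$, this would be the quadratic form of the Baran metric of the simplex, whose geodesic distance dominates $\mathrm{dist}_D$ [5]. The following statement is thus a converse of the covering criterion of [13] in a regularized metric. Its proof uses the splitting of coordinates from [10] and the random sign estimator of the Euclidean norm from [2].

**Proposition 2** *There is an absolute constant $c_0\in(0,1)$ such that, for all $d\ge1$, $n\ge2$ and $a\in\Delta$, some $p\in\mathbb P_n$ satisfies $p(a)=0$ and*
$$c_0\min\big(1,\ n^2\delta_n(x,a)^2\big)\le p(x)\le1,\qquad x\in\Delta.\tag{10}$$
*Consequently, if $E_n(X)\le\varepsilon<c_0$, then for every $a\in\Delta$ there is $x\in X$ with*
$$\delta_n(x,a)^2\le\frac{\varepsilon}{c_0n^2}.\tag{11}$$

**Proof.** For $n<12000$ take $p(x)=|x-a|^2/2$, and note that $n^2\delta_n^2\le n^3|x-a|^2$.

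For $n\ge12000$ put $g=\lfloor n/6000\rfloor$, $m=2g$ and $N=2\lfloor n/6\rfloor$. Then
$$m\ge n/6000,\qquad704m\le n/4\le N\le n/3,$$
so Lemma 4 supplies a polynomial $F$ of degree at most $n$.

Split the $i$th coordinate into $k_i=\lfloor na_i\rfloor+1$ equal parts. This defines a linear map $x\mapsto\hat x$ into a larger simplex. All coordinates of $\hat a$ are less than $1/n$, and
$$|\hat x-\hat a|^2=\sum_i\frac{(x_i-a_i)^2}{k_i}\ge\frac{\delta_n(x,a)^2}n.$$
Distribute the new indices among $g$ groups $I_1,\dots,I_g$, always placing the next index in a group of least $\hat a$-mass. Every group ends with mass at most $1/g+1/n\le4/m$.

Give the new indices independent uniform signs $\sigma_l$, and divide each group into two classes according to sign. Let $B_\sigma$ be the linear map listing the sums of coordinates over these $m$ classes. By the bound on the masses,
$$y_\sigma(x)=u+\tfrac14B_\sigma(\hat x-\hat a)\in\Delta_{m-1}\qquad\text{for all }x\in\Delta.$$
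Set $p(x)=\mathbb E\,F(y_\sigma(x))$. Then $p\in\mathbb P_n$, $0\le p\le1$ and $p(a)=0$.

Since $s^2+t^2\ge(s-t)^2/2$, we have $|y_\sigma(x)-u|^2\ge Z/32$, where
$$Z=\sum_{j=1}^g\Big(\sum_{l\in I_j}\sigma_l(\hat x_l-\hat a_l)\Big)^2.$$
Expanding the powers gives $\mathbb EZ=|\hat x-\hat a|^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/12$. Therefore
$$p(x)\ge\frac1{12\cdot1440}\min\Big(1,\ \frac{N^2m}{64n}\,\delta_n(x,a)^2\Big),$$
which proves (10).

Finally, $E_n(X)\le\varepsilon$ gives a point $x\in X$ with $p(x)\le\varepsilon<c_0$, and (11) follows. $\square$

**Proof of the lower bound in Theorem 1.** Let $E_n(X)\le\varepsilon$, and assume first that $\varepsilon\le\varepsilon_0:=c_0/30$. Put
$$\ell=\min(n,d),\qquad\rho^2=\frac\varepsilon{c_0n^2},\qquad R=\frac\ell{3\rho^2}=\frac{c_0\kappa}{3\varepsilon}.$$
Then $\rho^2\le1/(4\ell)$ and $R\ge40\ell$. By (11), every $a\in\Delta$ has a node $x\in X$ with
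$$\sum_i\frac{(x_i-a_i)^2}{a_i+1/\ell}\le\rho^2.\tag{12}$$

*The case $R\ge100d$.* From (12) we get $|x_i-a_i|\le(a_i+1/\ell)/2$, hence $a_i+1/\ell\le2(x_i+1/\ell)$. So $(a_1,\dots,a_d)$ lies in the ellipsoid centered at $(x_1,\dots,x_d)$ with semiaxes $\rho\sqrt{2(x_i+1/\ell)}$.

The mean of the squared semiaxes is at most $4\rho^2/\ell=4/(3R)$, and the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Each ellipsoid thus has volume at most $(23/(dR))^{d/2}$. Together they cover a set of volume $1/d!\ge d^{-d}$, so
$$\mathrm{card}(X)\ge\Big(\frac R{23d}\Big)^{d/2}\ge\Phi_d(R/100).\tag{13}$$

*The case $R<100d$.* Let $k=\min(\lfloor R/20\rfloor,\lfloor(d+1)/2\rfloor)$. Then $k\ge\ell/2$, $k\ge R/200$ and $k\le d$.

Choose $k$ disjoint blocks of $b=\lfloor(d+1)/k\rfloor\ge2$ indices. Consider the $b^k$ points $a$ with one coordinate equal to $1/k$ in each block and all other coordinates zero. For these points $a_i+1/\ell\le3/\ell$, so (12) gives $|x-a|^2\le1/R$.

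If two of them share a node and differ in $j$ blocks, then $2j/k^2\le4/R$, so $j\le k/10$. By the entropy bound for binomial sums, one node serves at most
$$\sum_{j\le k/10}\binom kjb^j\le2^{k/2}b^{k/10}\le b^{3k/5}$$
of the points. Since $b^2\ge b+2\ge1+d/k$, and by (6),
$$\mathrm{card}(X)\ge b^{2k/5}\ge\Phi_d(k)^{1/5}\ge\Phi_d(e^{-16}k)\ge\Phi_d(e^{-16}R/200).$$
This proves the lower bound for $\varepsilon\le\varepsilon_0$.

*The range $\varepsilon_0<\varepsilon\le1/2$.* Put $s=\lceil1/\varepsilon_0\rceil$. Suppose $n\ge2s$, and let $n'=\lfloor n/s\rfloor\ge2$. If $p\in\mathbb P_{n'}$ has range $[0,1]$, so does $1-(1-p)^s\in\mathbb P_n$. Hence $(1-p)^s\ge1/2$ at some node, and there $p\le1/s\le\varepsilon_0$. Thus $E_{n'}(X)\le\varepsilon_0$. Since $n'\ge n/(2s)$, the case already proved gives (1) with a smaller $c$.

If $n<2s$, then $\kappa/\varepsilon$ is bounded by an absolute constant, and it suffices to show that $\mathrm{card}(X)\ge d+1=\Phi_d(1)$. If $X$ had fewer points, a nonzero affine function $f$ on $\Delta$ would vanish on $X$. Then $p=-f^2$ would give $E_n(X)=1$. $\square$

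**Remark 2** The volume argument also applies to subsets of a simplex. Let $P\subset\mathbb R^d$ be a union of $T$ $d$-simplices that fills a fraction $v$ of the volume of some simplex containing it. Suppose that $n\ge2$, $\varepsilon\le\varepsilon_0$ and $\kappa/\varepsilon\ge d$. The polynomials (10), restricted to $P$, give the first inequality of (13) with an extra factor $v$. The union of the $T$ grids gives an upper bound. The least number of nodes for $P$ therefore lies between
$$v\,\big(c\kappa/(d\varepsilon)\big)^{d/2}\qquad\text{and}\qquad T\,\big(C\kappa/(d\varepsilon)\big)^{d/2},$$
for suitable absolute constants $c$ and $C$.

We now compare Theorem 1 with the two earlier approaches, starting with the covering criterion.

**Proposition 3** *If a finite set $X\subset\Delta$ has Dubiner covering radius at most $\theta/n$, where $0<\theta<\pi/2$ and $1/\cos\theta\le1+\varepsilon$, then*
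$$\mathrm{card}(X)\ge\big(n/\sqrt{8\varepsilon}\big)^d.$$

**Proof.** The polynomials $\sum_i\pm x_i$ show that $\mathrm{dist}_D(x,y)\ge\sum_i|x_i-y_i|$. After dropping $x_0$, the simplex has volume $1/d!$ and is covered by $\ell_1$-balls of volume $(2\theta/n)^d/d!$ centered at the nodes. Since $1/\cos\theta\ge1+\theta^2/2$, we have $\theta\le\sqrt{2\varepsilon}$, and the bound follows. $\square$

Nets on the sphere give Dubiner coverings with $(Cn/\sqrt\varepsilon)^d$ points. By Theorem 1, the criterion of [13] is therefore optimal on the simplex when $d\le n$, up to a constant factor in $\varepsilon$. In the middle row of Table 1 it exceeds the optimum by a factor of at least $(cd/n)^{d/2}$.

For the rational grid $Q_r=\{x\in\Delta:\ rx\in\mathbb Z^{d+1}\}$, de Klerk, Laurent and Parrilo [9] proved that
$$E_n(Q_r)\le\Big(1-\frac{r(r-1)\cdots(r-n+1)}{r^n}\Big)\binom{2n-1}nn^n;$$
see [4] for recent developments in fixed degree. Zhandry [15] showed that a polynomial of degree $n$ in $1/r$, with values in $[0,1]$ at all positive integers $r$, differs from its limit by $O(n^3/r)$. Applied to the Bernstein approximants of $p$, this gives $E_n(Q_r)=O(n^3/r)$.

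That estimate asks for $\binom{r+d}d$ nodes with $r\asymp n^3/\varepsilon$. This matches the last row of Table 1. In the middle row it is the square of the optimum, up to a factor $C^d$. For example, when $d=n^2$ and $\varepsilon$ is fixed, both earlier approaches ask for $(\Theta(n))^d$ nodes, while the optimum is $(\Theta(n))^{d/2}$.

We have not tried to optimize the absolute constants. The lower bound concerns searches that return the best value on a set fixed in advance, and it does not apply to adaptive methods or to methods that reconstruct $p$ by interpolation.

## References

[1] A.A. Ageev and M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004), 307–328.

[2] N. Alon, Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. System Sci. 58 (1999), 137–147.

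[3] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, Dimension-free discretizations of the uniform norm by small product sets, Invent. Math. 239 (2025), 469–503.

[4] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, A unifying framework for quasi-polynomial optimization of fixed-degree polynomials, arXiv:2607.25693 (2026).

[5] L. Bos, N. Levenberg and S. Waldron, Metrics associated to multivariate polynomial inequalities, in: Advances in Constructive Approximation, Nashboro Press, Brentwood, TN, 2004, 133–147.

[6] P. Borwein and T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

[7] J.-P. Calvi and N. Levenberg, Uniform approximation by discrete least squares polynomials, J. Approx. Theory 152 (2008), 82–100.

[8] F. Dai and A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, Found. Comput. Math. 24 (2024), 989–1018.

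[9] E. de Klerk, M. Laurent and P.A. Parrilo, A PTAS for the minimization of polynomials of fixed degree over the simplex, Theoret. Comput. Sci. 361 (2006), 210–225.

[10] I. Diakonikolas and D.M. Kane, A new approach for testing properties of discrete distributions, Proc. FOCS 2016, 685–694.

[11] M. Dubiner, The theory of multidimensional polynomial approximation, J. Anal. Math. 67 (1995), 39–116.

[12] K.G. Ivanov and V. Totik, Fast decreasing polynomials, Constr. Approx. 6 (1990), 1–20.

[13] F. Piazzon and M. Vianello, A note on total degree polynomial optimization by Chebyshev grids, Optim. Lett. 12 (2018), 63–71.

[14] Y. Xu, Orthogonal polynomials and cubature formulae on spheres and on simplices, Methods Appl. Anal. 5 (1998), 169–184.

[15] M. Zhandry, How to construct quantum random functions, Proc. FOCS 2012, 679–687.
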